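# LOSSLESS TRUNCATION AT PRESCRIBED STEPS IN MINIMAL RESIDUAL METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Sturler proposed to truncate GCR and GCRO by keeping an arbitrary subspace of the available search space. We ask how much convergence is lost if these subspaces are chosen as well as possible, and we show that at a prescribed step nothing need be lost. Suppose that $v^HAv\ne0$ for all $v\neq0$. Then, in exact arithmetic and however often the method truncates, keeping $k$ suitable vectors reproduces the iterates of full GMRES at any $k$ prescribed steps up to termination. In particular, one kept vector suffices to solve a system of order $n$ in at most $n$ steps. The same holds for almost every matrix, definite or not, and for every nonsingular matrix if ORTHODIR directions are used. The count is sharp for GCR: for any $k+1$ steps after the first truncation there is a matrix, arbitrarily close to the identity, on which every strategy loses an arbitrarily large factor at one of these steps. The subspaces come from a fixed point theorem. They depend on later iterations, and we show that this dependence is unavoidable.

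**Key words.** GMRES, GCR, GCROT, truncation, finite termination, fixed point theorem

**AMS subject classifications.** Primary, 65F10; Secondary, 55M20, 65H20

## 1. Introduction.

Consider a nonsingular system $Ax=b$ of order $n$ over $\mathbb F=\mathbb R$ or $\mathbb C$, with initial residual $r_0=b-Ax_0\ne0$. Let $K^j=K^j(A,r_0)=\operatorname{span}\{r_0,\dots,A^{j-1}r_0\}$, and let $d=\dim K^n$. The residual $r_j^G$ of full GMRES [15] is characterized by

$$r_j^G\in r_0+AK^j,\qquad r_j^G\perp AK^j. \tag{1.1}$$

It first vanishes at $j=d$. We assume exact arithmetic throughout, and $\|\cdot\|$ is the 2-norm.

A truncated method maintains orthogonality to only part of $AK^j$. Write $P(\mathcal S)$ for the orthogonal projector onto $\mathcal S$, and start with $\mathcal T_0=\{0\}$. Step $j$ takes a direction $z_j$ and computes

$$f_j=Az_j,\qquad \mathcal S_j=\mathcal T_{j-1}+\operatorname{span}\{f_j\},\qquad r_j=(I-P(\mathcal S_j))\,r_{j-1}. \tag{1.2}$$

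The step *breaks down* if $f_j\in\mathcal T_{j-1}$. We fix the number $N$ of steps, the number $k\ge1$ of kept vectors, and truncation steps

$$k<s_1<s_2<\dots<s_q<N. \tag{1.3}$$

If $j$ is a truncation step, $\mathcal T_j$ is a $k$-dimensional subspace of $\mathcal S_j$ of our choice. Otherwise $\mathcal T_j=\mathcal S_j$. The standard directions are

$$z_j=r_{j-1}\qquad\text{(GCR [9])}, \tag{1.4}$$

$$z_1=r_0,\quad z_{j+1}=(I-P(\mathcal T_{j-1}))f_j\qquad\text{(ORTHODIR [18])}. \tag{1.5}$$

In (1.5) the next direction is stored in addition to the residual and the kept subspace.

The choice (1.4) also describes GCRO [6], as long as the $f_j$ are linearly independent. Indeed, between a truncation at step $s$ and the next one, $r_s,\dots,r_{j-1}$ are then a basis of $K^{j-s}((I-P(\mathcal T_s))A,r_s)$, which is the space built by the inner GMRES iteration of GCRO.

De Sturler [7] argued that $\mathcal T_j$ should be allowed to be any subspace of $\mathcal S_j$. He expressed the error caused by one truncation through certain singular values $\sigma_i$ and residual coefficients $\nu_i$. His method GCROT selects subspaces by the $\sigma_i$, and he left the role of the $\nu_i$ for later study. The approach was analyzed further in [8], simplified in [12], and extended to sequences of systems in [14]; see the survey [16]. These papers study particular selection rules. We ask instead what truncation itself costs: *how small can $\|r_N\|$ be made by the choice of the kept subspaces alone?*

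The known cases of equality with full GMRES require special matrices. Keeping the latest vector suffices for Hermitian definite and shifted skew-symmetric matrices [9]; see [13] for a recent use of such equivalences in augmented methods. Faber and Manteuffel [10] showed that single short recurrences that are optimal at every step, for every $r_0$, exist only for a very small class. Multiple recurrences cover matrices whose adjoint is a rational function of the matrix of low degree, up to a term of low rank [2, 4]. If optimality is required only at prescribed steps, no such structure is needed.

Call $A$ *definite* if $v^HAv\ne0$ for all nonzero $v\in\mathbb F^n$. This is the usual condition that excludes breakdown of GCR.

THEOREM 1.1. *Assume (1.3), and prescribe steps $s_1<N_1<\dots<N_h\le N$ with $h\le k$. In each of the following cases the kept subspaces can be chosen in $\mathbb F^n$ so that $f_1,\dots,f_N$ are linearly independent and*

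$$r_{N_i}=r^G_{N_i},\qquad i=1,\dots,h. \tag{1.6}$$

(a) *The directions are (1.4), $A$ is definite, and $N\le d$.*

(b) *The directions are (1.4), $N\le n$, and $A$ lies outside a proper real algebraic subset of $\mathbb F^{n\times n}$ that depends only on $r_0$.*

(c) *The directions are (1.5), $A$ is nonsingular, and $N\le d$.*

For example, take $k=1$ and truncate after every step from the second on. The method then minimizes over spaces of dimension two only, yet it arrives at the full GMRES iterate at step $N$ without one additional product with $A$. For $N=d$ it solves the system. The condition $h\le k$ cannot be relaxed, even approximately.

THEOREM 1.2. *Let $k<s<N_1<\dots<N_{k+1}=N$, $\Gamma\ge1$, and $0<\delta<1$. There is a real matrix $A$ of order $N+1$ with $\|A-I\|<\delta$ and the following property. For $r_0=e_1$, every run of truncated GCR with $\dim\mathcal T_s\le k$ satisfies*

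$$\|r_{N_i}\|>\Gamma\|r^G_{N_i}\|>0\quad\text{for at least one } i,$$

*whatever it keeps at the other steps.*

Two simpler facts should be distinguished from Theorem 1.1. First, augmenting a search space by the exact error solves the system, an observation that motivates LGMRES [1]. Here the kept vectors must lie in the small space that has survived all earlier truncations. Second, a method with prescribed coefficients can accumulate any fixed combination of its directions in a running sum; the memory of such methods is characterized by matrix ranks in [17]. In (1.2) the coefficients cannot be prescribed. Each step is an exact minimization, and each truncation changes all later directions. This feedback makes the problem nonlinear.

Section 2 proves Theorem 1.1. Section 3 describes the form of the resulting iteration. Section 4 works out three problems exactly, one of which proves Theorem 1.2, and section 5 concludes.

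## 2. Recovering the neglected orthogonality.

We begin with the model of [7, section 2], in which the new search space does not depend on what is kept. Let $C$ have orthonormal columns, let $r\perp\operatorname{range}(C)$, and let $[C|F]$ have full column rank. Let $(I-CC^H)F=QR$ be a QR-decomposition, and write the singular value decomposition of $Z=C^HFR^{-1}$ as $\sum_i\sigma_iy_iv_i^H$. Put $\nu_i=v_i^HQ^Hr$.

The optimal correction over $\operatorname{range}([C|F])$ is $QQ^Hr$, and

$$QQ^Hr=FR^{-1}Q^Hr-t,\qquad t=CZQ^Hr=\sum_i\sigma_i\nu_i\,Cy_i. \tag{2.1}$$

So keeping the single vector $t$ gives zero residual error, whatever the singular values are.

In the actual method $F$ depends on $t$, so (2.1) becomes a fixed point problem for a line. Such problems need not be solvable: a rotation of the real plane through a right angle fixes no line. What makes ours solvable is that the desired line is always spanned by a *vector* that depends continuously on the choices made. We now set this up for many truncations at once.

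**The space of strategies.** We identify $\mathbb F^j$ with $\operatorname{span}\{e_1,\dots,e_j\}$ in any larger coordinate space, and $\pi_j$ denotes the coordinate projection onto $\mathbb F^j$. Put $s_0=0$ and $p=s_q$.

DEFINITION 2.1. *A strategy is a sequence $\tau=(L_1,\dots,L_q)$ of $k$-dimensional subspaces such that, with $L_0=\{0\}$,*

$$L_l\subset L_{l-1}\oplus\operatorname{span}\{e_{s_{l-1}+1},\dots,e_{s_l}\}. \tag{2.2}$$

*The set of strategies is denoted by $X$. For $1\le j\le N$, let $l$ be the largest index with $s_l<j$, and put*

$$M_j=L_l\oplus\operatorname{span}\{e_{s_l+1},\dots,e_j\}. \tag{2.3}$$

*With $F_j=[f_1\,\cdots\,f_j]$, the run of (1.2) defined by $\tau$ keeps $\mathcal T_{s_l}=F_{s_l}L_l$. Thus $\mathcal S_j=F_jM_j$.*

Without breakdown $F_j$ is injective on $M_j$, so each sequence of truncations comes from exactly one strategy. The set $X$ does not depend on $A$ or $r_0$.

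The subspace $L_1$ ranges over the Grassmannian of $k$-planes in $\mathbb F^{s_1}$. Given its predecessors, $L_l$ ranges over the $k$-planes in a space of dimension $k+s_l-s_{l-1}$. Hence $X$ is an iterated Grassmann bundle. It is a compact, connected, analytic manifold without boundary, and its dimension over $\mathbb F$ is

$$k(s_1-k)+\sum_{l=2}^qk(s_l-s_{l-1})=k(p-k).$$

We also need

$$Y=\{(\tau,W)\in X\times\mathbb F^{p\times k}:\operatorname{range}(W)\subset L_q\},\qquad \Omega=\{W\in\mathbb F^{p\times k}:\operatorname{rank}(\pi_{s_1}W)=k\}.$$

The set $Y$ is a vector bundle over $X$ with fibers of dimension $k^2$. It therefore has the same dimension as $\mathbb F^{p\times k}$.

By (2.2), $\pi_{s_{l-1}}L_l\subset L_{l-1}$, and so

$$w\in L_q\quad\Longrightarrow\quad\pi_{s_l}w\in L_l\ \text{ for all } l. \tag{2.4}$$

If $(\tau,W)\in Y$ and $W\in\Omega$, then (2.4) forces

$$L_l=\operatorname{range}(\pi_{s_l}W),\qquad l=1,\dots,q. \tag{2.5}$$

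Conversely, (2.5) defines a strategy $\tau(W)$ for every $W\in\Omega$. Thus $W\mapsto(\tau(W),W)$ is a diffeomorphism from $\Omega$ onto the part of $Y$ where $W\in\Omega$.

We use the *transversality theorem* [11, Chapter 2] in the following form. Let $\Theta(y,\lambda)\in\mathbb R^a$ be smooth, where $y$ ranges over a manifold, possibly with boundary, and $\lambda$ ranges over an open subset of a Euclidean space. If $0$ is a regular value of $\Theta$ and of its restriction to the boundary, then the same holds for $\Theta(\cdot,\lambda)$ for almost every $\lambda$. Derivatives are always taken over $\mathbb R$.

LEMMA 2.2. *For every continuous map $G:X\to\mathbb F^{p\times k}$ there is a strategy $\tau=(L_1,\dots,L_q)$ with*

$$\operatorname{range}(G(\tau))\subset L_q. \tag{2.6}$$

*If $G$ is smooth and $0$ is a regular value of $\Theta(\tau,W)=W-G(\tau)$ on $Y$, the number of such strategies is finite and odd.*

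*Proof.* Solutions of (2.6) correspond one-to-one to zeros of $\Theta$. We prove the second statement first, by a homotopy of the kind used by Chow, Mallet-Paret, and Yorke [5]. On $[0,1]\times Y$ consider

$$(\theta,\tau,W)\mapsto W-\theta\,G(\tau)-(1-\theta)W_0, \tag{2.7}$$

with parameter $W_0\in\Omega$. For $\theta<1$ the derivative with respect to $W_0$ is onto. At a zero with $\theta=1$ the derivative along $Y$ is onto by assumption. The transversality theorem therefore gives a $W_0$ for which the zero set of (2.7) is a one-dimensional manifold whose boundary consists of the zeros with $\theta=0$ or $\theta=1$.

This manifold is compact, because $X$ is compact and $G$ is bounded. Hence it has an even number of boundary points. Exactly one of them has $\theta=0$, namely the one with $(\tau,W)=(\tau(W_0),W_0)$. So $\Theta$ has an odd number of zeros.

If $G$ is smooth and $\Theta$ had no zero, then $0$ would be a regular value with an even number of preimages, which we have just excluded. Finally, a continuous $G$ is a uniform limit of smooth maps. Solutions of (2.6) for these maps have a convergent subsequence in $X$, and the limit solves (2.6) for $G$. $\square$

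**Lossless truncation.** The next theorem does not use the Krylov structure. It therefore also applies to variable and nonlinear preconditioning, whenever its hypotheses hold.

THEOREM 2.3. *Suppose that each $z_j$ is a continuous function of the residuals, directions, and projectors that precede it, and that no strategy breaks down in steps $1,\dots,N$. Let $s_1<N_1<\dots<N_h\le N$ with $h\le k$. Then some strategy gives*

$$r_{N_i}\perp\operatorname{span}\{f_1,\dots,f_{N_i}\},\qquad i=1,\dots,h. \tag{2.8}$$

*Proof.* Since $F_j$ is injective on $M_j$, induction on $j$ shows that $F_j$, $P(\mathcal S_j)$, $P(\mathcal T_j)$, and $r_j$ are continuous on $X$. For $\varepsilon>0$ define the continuous functions

$$w_i(\tau)=(F_{N_i}^HF_{N_i}+\varepsilon I)^{-1}F_{N_i}^Hr_{N_i-1}\in\mathbb F^{N_i}.$$

The vector $w_i$ minimizes $\|r_{N_i-1}-F_{N_i}w\|^2+\varepsilon\|w\|^2$ over $w$. Let $G(\tau)$ have the columns $\pi_pw_1,\dots,\pi_pw_h$, followed by $k-h$ zero columns. Lemma 2.2 gives a solution $\tau_\varepsilon$ of (2.6).

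Fix $i$, and let $s_l$ be the last truncation step before $N_i$. At $\tau_\varepsilon$ we have $\pi_{s_l}w_i\in L_l$ by (2.4). Hence $w_i\in M_{N_i}$ and

$$F_{N_i}w_i\in\mathcal S_{N_i}. \tag{2.9}$$

Step $N_i$ minimizes over $\mathcal S_{N_i}$. So at $\tau_\varepsilon$, for every $y\in\mathbb F^{N_i}$,

$$\|r_{N_i}\|^2\le\|r_{N_i-1}-F_{N_i}w_i\|^2\le\|r_{N_i-1}-F_{N_i}y\|^2+\varepsilon\|y\|^2.$$

Let $\varepsilon\to0$ along a sequence for which $\tau_\varepsilon$ converges. For the limit strategy, $r_{N_i}$ has minimal norm in $r_{N_i-1}+\operatorname{range}(F_{N_i})$ for every $i$. This is (2.8). $\square$

LEMMA 2.4. *In cases* (a) *and* (c) *of Theorem 1.1, every strategy gives $\operatorname{range}(F_j)=AK^j$ for $j\le N$. In particular, $\operatorname{rank}(F_N)=N$ and no breakdown occurs. In case* (a), *moreover, $r_{j-1}\in K^j\setminus K^{j-1}$ for $j\le N$.*

*Proof.* In case (c), induction in (1.5) gives $f_j\in A^jr_0+AK^{j-1}$, because $\mathcal T_{j-1}\subset\operatorname{range}(F_{j-1})$. The claim follows.

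In case (a), suppose that $r_{i-1}\in K^i\setminus K^{i-1}$ for $i\le j$; this holds for $j=1$. Then $f_1,\dots,f_j$ are a basis of $AK^j$. Let $j<N$, and put $c=(I-P(\mathcal T_{j-1}))Ar_{j-1}$. Since $j<d$ and $\mathcal T_{j-1}\subset K^j$, we have $c\in K^{j+1}\setminus K^j$. Since $r_{j-1}\perp\mathcal T_{j-1}$,

$$r_j=r_{j-1}-\frac{(Ar_{j-1})^Hr_{j-1}}{\|c\|^2}\,c.$$

The coefficient of $c$ is nonzero because $A$ is definite. Hence $r_j\in K^{j+1}\setminus K^j$. $\square$

*Proof of Theorem* 1.1(a) *and* (c). By Lemma 2.4, Theorem 2.3 applies. Since $r_j\in r_0+\operatorname{range}(F_j)$, (2.8) is the characterization (1.1). $\square$

With logarithmically many vectors we can also control the whole convergence curve.

COROLLARY 2.5. *Let $A$ be definite, $N\le d$, and $k\ge\lfloor\log_2N\rfloor$. For any truncation steps (1.3), some strategy for GCR gives $\|r_j\|\le\|r^G_{\lceil j/2\rceil}\|$ for all $1\le j\le N$.*

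*Proof.* Steps $1,\dots,s_1$ agree with full GMRES. Prescribe the powers of two in $(s_1,N]$, and use that both sequences of residual norms are nonincreasing. $\square$

**Indefinite matrices.** If $A$ is not definite, some strategies may make GCR break down, and the residuals need not be continuous on $X$. Lemma 2.2 then no longer applies. However, we can show that the number of solutions is odd for almost all definite matrices, and this parity carries over to almost all matrices.

*Proof of Theorem* 1.1(b). Fix $r_0$. There are finitely many choices of $k$, $N$, the $s_l$, and the $N_i$, so it suffices to treat one.

*Step 1: a square system.* Whenever $\operatorname{rank}(F_N)=N$, we have $\operatorname{range}(F_j)=AK^j$ for $j\le N$, and we define

$$w_i=(F_{N_i}^HF_{N_i})^{-1}F_{N_i}^Hr_{N_i-1},\qquad\text{so that}\qquad r_{N_i-1}-F_{N_i}w_i=r^G_{N_i}.$$

Define $G(\tau;A,D)\in\mathbb F^{p\times k}$ as follows. For $i\le h$, the first $\min(N_i-1,p)$ entries of column $i$ are those of $w_i$. All remaining entries, if there are any, are free parameters, collected in $D$.

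The last truncation step before $N_i$ is at most $\min(N_i-1,p)$. So (2.6) implies (2.9) as before, and (2.9) now implies (1.6).

*Step 2: dependence on the parameters.* Let $\mathcal A$ be the set of definite matrices with $d\ge N$. It is open. It is also nonempty, since it contains $I+\varepsilon B$ for small $\varepsilon\neq0$ if $r_0$ is a cyclic vector of $B$. By Lemma 2.4, $G$ is defined and smooth for all $\tau\in X$ and $A\in\mathcal A$. We claim that its derivative with respect to $(A,D)$ is onto.

Fix $\tau$ and $i$, and put $j=N_i$. By Lemma 2.4 there is a vector $v\perp K^{j-1}$ with $v^Hr_{j-1}=1$. For a small $y\in\mathbb F^{j-1}$, replace $A$ by $A+F_{j-1}yv^H$.

The action of $A$ on $K^{j-1}$ does not change. Hence $F_{j-1}$, the residuals $r_0,\dots,r_{j-1}$, and $w_1,\dots,w_{i-1}$ do not change either, while $f_j$ becomes $f_j+F_{j-1}y$. If $\omega$ is the last entry of $w_i$, its first $j-1$ entries therefore change by $-\omega y$.

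We have $\omega\ne0$. Otherwise $r_j^G\in r_0+AK^{j-1}\subset K^j$, so $r_j^G\perp Ar_j^G$ by (1.1), and $r_j^G=0$ by definiteness. But $0\notin r_0+AK^{j-1}$ for $j\le d$.

These perturbations for $i=1,\dots,h$, together with perturbations of $D$, give a block triangular derivative with surjective diagonal blocks. This proves the claim.

*Step 3: the count for definite matrices.* Represent subspaces by their orthogonal projectors. Then $Y_0=\{(\tau,W)\in Y:W\notin\Omega\}$ is a proper real algebraic subset of the connected analytic manifold $Y$. It is therefore a finite union of submanifolds of smaller dimension [3, Chapter 5].

By Step 2, the transversality theorem applies to $W-G(\tau;A,D)$ on $Y$ and on each of these submanifolds. So for almost every $(A,D)$ with $A\in\mathcal A$, the value $0$ is regular on $Y$ and, by dimension, is not attained on $Y_0$. For such $(A,D)$, Lemma 2.2 shows that

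$$\Psi(W;A,D):=W-G(\tau(W);A,D)=0 \tag{2.10}$$

has an odd number of solutions $W\in\Omega$, all with nonsingular Jacobian.

*Step 4: transfer of the parity.* Let $u\in\mathbb R^a$ and $\lambda\in\mathbb R^m$ be the real coordinates of $W$ and of $(A,D)$. For the strategy $\tau(W)$ and $j>s_1$, the space $\mathcal S_j$ is spanned by the columns of $[F_{s_l}\pi_{s_l}W\,|\,f_{s_l+1}\cdots f_j]$, with $l$ as in (2.3). For $j\le s_1$ it is spanned by those of $F_j$.

So $\Psi$ is computed from $(u,\lambda)$ by rational operations, and the only divisions are by the Gram determinants of these matrices and of the $F_{N_i}$. Add the Gram determinants of $\pi_{s_1}W$ and $F_N$ to this list. In order of computation, write each determinant as a polynomial divided by powers of the preceding numerators, and let $\Delta(u,\lambda)$ be the product of all the numerators. Then $\Delta$ is a real polynomial with two properties:

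- At real points, $\Delta\ne0$ if and only if $W\in\Omega$ and $\operatorname{rank}(F_N)=N$.
- The real coordinates of $\Psi$ are real polynomials divided by powers of $\Delta$.

Now let $u$ and $\lambda$ take complex values in these formulas. Let $\kappa(\lambda)$ be the number of $u\in\mathbb C^a$ with

$$\Delta\ne0,\qquad\Psi=0,\qquad\det(\partial\Psi/\partial u)\ne0. \tag{2.11}$$

These points are nonsingular zeros of a square polynomial system of bounded degree, so $\kappa$ is bounded by Bézout's inequality [3, Chapter 4]. By quantifier elimination over $\mathbb C$ [3, Chapter 1], each level set of $\kappa$ is a finite Boolean combination of algebraic sets. Finitely many level sets cover $\mathbb C^m$, so one of them contains a set $\{g\ne0\}$ with $g$ a nonzero polynomial. Let $\kappa_0$ be the value of $\kappa$ there.

For real $\lambda$ the nonreal solutions of (2.11) come in conjugate pairs. So if $\lambda$ is real and $g(\lambda)\ne0$, the number of real solutions is congruent to $\kappa_0$ modulo 2. The real zeros of $g$ have measure zero, and hence Step 3 shows that $\kappa_0$ is odd. Consequently (2.11) has a real solution for *every* real $\lambda$ with $g(\lambda)\ne0$.

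Finally, fix $D$ so that $g(\cdot,D)$ is not identically zero. For every $A$ with $|g(A,D)\det A|^2\ne0$ we obtain a solution of (2.10) with $\operatorname{rank}(F_N)=N$. By Step 1 it satisfies (1.6). $\square$

COROLLARY 2.6. *Let $k=1$, $N\le n$, and fix $r_0$. For almost every definite $A$, the number of GCR strategies with $r_N=r_N^G$ is finite and odd.*

*Proof.* Take $h=1$ and $N_1=N$. Then there is no parameter $D$, and almost every definite matrix lies in $\mathcal A$. Since $F_N$ is injective, $r_N=r_N^G$ is equivalent to $w_1\in M_N$, which is (2.6). Now apply Step 3. $\square$

Some exceptional set is needed in Theorem 1.1(b): if $r_0^HAr_0=0$, then GCR never changes the residual.

## 3. Implementation.

A strategy of the form (2.5), which is what the proof of Theorem 1.1(b) provides, is described by the $pk$ entries of $W$. The kept space is spanned by $k$ running sums,

$$\mathcal T_{s_l}=\operatorname{range}\Big(\sum_{j\le s_l}f_j\,e_j^TW\Big).$$

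In the extreme case $k=1$, with truncation after every step from the second on, let $W=(\omega_1,\dots,\omega_{N-1})^T$. After two steps of full GCR we set $t_2=\omega_1Ar_0+\omega_2Ar_1$ and continue with

$$r_j=\big(I-P(\operatorname{span}\{t_{j-1},Ar_{j-1}\})\big)r_{j-1},\qquad 3\le j\le N, \tag{3.1}$$

$$t_j=t_{j-1}+\omega_jAr_{j-1},\qquad 3\le j<N. \tag{3.2}$$

The vector $A^{-1}t_j$ is the corresponding sum of residuals and is used to update the iterate. Each step takes one product with $A$ and a fixed number of vector operations, and five vectors are stored. For given $r_0$ and almost every $A$, there are scalars $\omega_j$ for which (3.1)–(3.2) ends with $r_N=r_N^G$. They are real if the system is real.

Finding these scalars is a separate matter. Equation (2.10) involves only inner products in $K^{N+1}$ and the action of $A$ on $K^N$. It can therefore be written in terms of the Hessenberg matrix of $N$ Arnoldi steps, and its size does not depend on $n$. We claim no bound on the cost of solving it. Problem 3 below shows that $N-1$ Arnoldi steps do not in general supply enough information.

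## 4. Examples and lower bounds.

We discuss three problems, all for the GCR directions (1.4) and $r_0=e_1$.

**Problem 1.** This problem shows that the lossless vector cannot in general be obtained by arithmetic operations and square roots, and hence not by a formula of Gram–Schmidt type. Let

$$A=\begin{bmatrix}2&0&0&0\\-1&2&0&-1\\0&-1&2&0\\0&0&-1&2\end{bmatrix},\qquad k=q=1,\quad s_1=2,\quad N=4.$$

The matrix $A+A^T$ has a positive diagonal and is strictly diagonally dominant, so $A$ is definite. We have $r_2=\rho/21$ with $\rho=(1,2,4,0)^T$, and

$$A\rho=(2,3,6,-4)^T,\qquad 2A^{-1}\rho=(1,4,6,3)^T.$$

The kept vector is $t=Au$ with real $u=(\xi,\zeta,0,0)^T\neq0$. The second cycle uses the directions $\rho$ and $A\rho-\beta t$, where

$$\beta=\frac{t^TA\rho}{t^Tt}=\frac{\xi}{5\xi^2-4\xi\zeta+5\zeta^2}.$$

So $r_4=0$ if and only if $A^{-1}\rho\in\operatorname{span}\{u,\rho,A\rho-\beta t\}$. Eliminating the last coordinate, this becomes $(10,25,42,0)^T-3\beta t\in\operatorname{span}\{u,\rho\}$. Taking the inner product with the normal vector $(-4\zeta,4\xi,\zeta-2\xi,0)^T$ gives

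$$16\xi+2\zeta+3\beta(4\xi^2-2\xi\zeta+\zeta^2)=0. \tag{4.1}$$

This excludes $\zeta=0$. For $\gamma=\xi/\zeta$ it is equivalent to

$$92\gamma^3-60\gamma^2+75\gamma+10=0.$$

The cubic is strictly increasing, so there is exactly one real lossless choice, $\gamma\approx-0.120$. By Eisenstein's criterion at the prime 5, the cubic is irreducible over $\mathbb Q$. Its root therefore lies in no tower of quadratic extensions.

For comparison, keeping the latest orthogonalized vector gives $\gamma=2/5$, and keeping the correction $r_0-r_2$ gives $\gamma=5/2$. Formula (2.1), applied with the restarted Krylov space, amounts to setting $\beta=0$ in (4.1) and gives $\gamma=-1/8$. None of these choices is lossless.

**Problem 2.** Here each of $k+1$ prescribed steps needs a different vector from before the truncation.

*Proof of Theorem* 1.2. Let $J$ be the lower shift matrix of order $N+1$, so that $Je_j=e_{j+1}$ for $j\le N$. For $i=1,\dots,k+1$ define recursively

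$$\mu_i=(1+\eta_1+\dots+\eta_{i-1})^N,\qquad\eta_i=\sqrt{k+1}\,(1+\mu_i)^N(\Gamma+1+\mu_i),$$

and put

$$B=J+\sum_{i=1}^{k+1}\eta_i\,e_ie_{N_i}^T,\qquad A=I-\varepsilon B.$$

We show that every sufficiently small $\varepsilon>0$ will do.

The matrix $B$ is upper Hessenberg with unit subdiagonal. Hence $K^j=\mathbb F^j$, $d=N+1$, and $r_j^G\ne0$ for $j\le N$. For such $j$ there is also a monic polynomial $\chi_j$ of degree $j$ with $\chi_j(B)e_1=e_{j+1}$. The residual polynomial $\chi_j((1-z)/\varepsilon)/\chi_j(1/\varepsilon)$ gives

$$\|r_j^G\|\le|\chi_j(1/\varepsilon)|^{-1}=\varepsilon^j(1+o(1))\qquad(\varepsilon\to0). \tag{4.2}$$

For a truncated run put $P_j=P(\mathcal S_j)$ and $v_j=\varepsilon^{1-j}r_{j-1}$. Since $Ar_{j-1}\in\mathcal S_j$, we have $r_j=(I-P_j)(I-A)r_{j-1}$, that is,

$$v_1=e_1,\qquad v_{j+1}=(I-P_j)Bv_j. \tag{4.3}$$

Suppose that along a sequence $\varepsilon\to0$ there are runs with $\dim\mathcal T_s\le k$ and $\|r_{N_i}\|\le\Gamma\|r_{N_i}^G\|$ for all $i$. Pass to a subsequence on which all $P_j$ and $P(\mathcal T_s)$ converge. By (4.3) the $v_j$ converge too. From now on $P_j$, $\mathcal T_s$, and $v_j$ denote the limits. They satisfy (4.3), and by (4.2)

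$$\|v_{N_i+1}\|\le\Gamma,\qquad i=1,\dots,k+1. \tag{4.4}$$

Before the limit $\mathcal S_j\subset A\mathbb F^j$. So in the limit $\operatorname{range}(P_j)\subset\mathbb F^j$ and $\mathcal T_s\subset\mathbb F^s$, and (4.3) gives $v_j\in e_j+\mathbb F^{j-1}$. In particular $v_{s+1},\dots,v_j$ are linearly independent modulo $\mathcal T_s$. The inclusion $\mathcal S_j\subset\mathcal T_s+\operatorname{span}\{f_{s+1},\dots,f_j\}$ therefore passes to the limit:

$$\operatorname{range}(P_j)\subset\mathcal T_s+\operatorname{span}\{v_{s+1},\dots,v_j\},\qquad s<j\le N. \tag{4.5}$$

Since $\dim\mathcal T_s\le k$, there is a unit vector $y\in\mathbb F^{k+1}\subset\mathbb F^s$ orthogonal to $\mathcal T_s$. Choose $i$ with $|e_i^Ty|\ge(k+1)^{-1/2}$, and let $B_i=J+\sum_{l<i}\eta_le_le_{N_l}^T$. Then

$$Bv_j=B_iv_j\quad(j<N_i),\qquad Bv_{N_i}=B_iv_{N_i}+\eta_ie_i.$$

By (4.3) and the definition of $\mu_i$, it follows that $\|v_j\|\le\mu_i$ for $j\le N_i$, and $\|B_iv_{N_i}\|\le\mu_i$.

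Now set $y_s=y$ and

$$y_j=y_{j-1}-(v_j^Hy_{j-1})\,e_j,\qquad s<j\le N_i.$$

Since $v_j\in e_j+\mathbb F^{j-1}$, the vector $y_j$ is orthogonal to $\mathcal T_s$ and to $v_{s+1},\dots,v_j$. Also $\|y_j\|\le(1+\mu_i)\|y_{j-1}\|$, and the first $s$ entries do not change. By (4.5), $\hat y=y_{N_i}$ is orthogonal to $\operatorname{range}(P_{N_i})$. Hence

$$\|v_{N_i+1}\|\ge\frac{|\hat y^HBv_{N_i}|}{\|\hat y\|}\ge\frac{\eta_i}{\sqrt{k+1}\,(1+\mu_i)^N}-\mu_i=\Gamma+1, \tag{4.6}$$

which contradicts (4.4). $\square$

For fixed truncation steps with $s_1=s$, the conclusion persists for all matrices near $A$, by continuity and the compactness of $X$. So the condition $h\le k$ is sharp in Theorem 1.1(b) as well as in (a).

**Problem 3.** A variant of the same construction shows that a lossless choice must depend on the prescribed step itself.

PROPOSITION 4.1. *Let $k<s<N$ and $\Gamma\ge1$. There are $k+1$ real definite matrices of order $N+1$ that have the same space $K^{N-1}$, agree on it, and have the following property. For every choice of $\mathcal T_s$ of dimension at most $k$, there is one of these matrices on which every continuation of the run gives $\|r_N\|>\Gamma\|r_N^G\|$.*

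*Proof.* Take $A_i=I-\varepsilon(J+\eta e_ie_N^T)$ for $i=1,\dots,k+1$, with $\eta=\sqrt{k+1}\,2^N(\Gamma+2)$. These matrices agree on $K^{N-1}=\mathbb F^{N-1}$ and are definite for small $\varepsilon$.

If the claim failed along a sequence $\varepsilon\to0$, then for each such $\varepsilon$ one space $\mathcal T_s$ would admit, for every $A_i$, a continuation with $\|r_N\|\le\Gamma\|r_N^G\|$. Pass to limits as above, and choose $y$ and $i$ from the common limit of $\mathcal T_s$. For the run with $A_i$, the estimate (4.6) holds with $N_i$, $B_i$, $\mu_i$, $\eta_i$ replaced by $N$, $J$, $1$, $\eta$. It gives $\|v_{N+1}\|\ge\Gamma+1$, whereas (4.2) gives $\|v_{N+1}\|\le\Gamma$. $\square$

## 5. Conclusions.

For definite matrices, and for almost all others, truncated GCR with $k$ well-chosen vectors reproduces full GMRES at any $k$ prescribed steps up to termination, regardless of how often it truncates. At $k+1$ steps after the first truncation, no bounded loss can be guaranteed. For these matrices, the gap between a truncation rule and full GMRES at a given step is thus entirely due to the choice of subspaces, since one kept vector would have sufficed to close it.

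These are existence results, and Proposition 4.1 shows that no deterministic rule based only on the earlier Krylov steps can always find the right subspaces. It remains open how efficiently (2.10) can be solved, how sensitive its solutions are to rounding errors, and whether a strategy computed for one system stays effective for nearby systems, as in subspace recycling.
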